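# Nonlinear Hebbian plasticity separates correlated features up to a sharp condition number

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hebbian rule that depends on the $a$-th power of a neuron's output is driven by an input correlation tensor of order $a+1$. Ocker and Buice found its attractors and their basins when that tensor is a sum of orthogonal features. Here, we replace orthogonality by a bound on the condition number $\kappa$ of the features' Gram matrix, and we determine the best possible bound. If $\kappa<a$, every attractor is dominated by a single feature. If also $a=2$ or $a$ is odd, each feature has at most one attractor. These statements hold for any number of features and any positive amplitudes, and both can fail at every $\kappa\ge a$. For even $a\ge4$, we construct arbitrarily well-conditioned tensors with exponentially many attractors. We then study the basins of attraction. For odd $a$, they agree with the cones of the orthogonal theory outside a set whose measure is bounded by a power of the feature overlap times the logarithm of the rank. The degree of the plasticity rule thus sets how much correlation between features a neuron can resolve.

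## 1 Introduction

Hebbian synapses strengthen when their input and output are active together. If the synaptic weights are also normalized, a linear neuron extracts the leading principal component of its input [1, 2]. Ocker and Buice [3] showed that a postsynaptic nonlinearity of degree $a\ge2$ replaces the covariance matrix in this picture by a higher-order correlation tensor. Their main theorem treats orthogonally decomposable (odeco) tensors. Each orthogonal feature is then an attractor, and its basin is an explicit polyhedral cone.

Sensory features generally overlap. The loadings of the weights onto different features then drive one another, and the change of variables that solves the odeco dynamics no longer decouples them. Overlap can also stabilize mixtures of features, reminiscent of the mixture states of associative memories [4]. The global guarantees that we know for non-orthogonal tensors require random or highly incoherent features, and restrict their amplitudes (section 3.2).

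We show that, for linearly independent features, the condition number $\kappa$ of their Gram matrix decides whether such mixtures can occur. The odeco case is $\kappa=1$. Throughout the range $\kappa<a$, every attractor stays inside one of the cones of [3]. For $a=2$ and all odd $a$, no cone holds two attractors. Neither the range of $\kappa$ nor this set of exponents can be enlarged. We then bound how far the basins can depart from the cones, and close with limitations and related work.

## 2 Results

Consider a linear neuron, $n=J^Tx$, with $K$ inputs. Its weights change in proportion to $n^ax$ and are then renormalized. We fix an integer $a\ge2$. For slow learning, and in units of the learning timescale, the weights obey [3, eq. 2 with $(b,c)=(1,0)$]

$$\dot J=\mu(J)-L(J)\,J,\qquad \mu(J)=\langle (J^Tx)^a x\rangle,\qquad L(J)=\langle (J^Tx)^{a+1}\rangle. \tag{1}$$

We assume that the input correlation tensor has the form

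$$\mu=\langle x^{\otimes(a+1)}\rangle=\sum_{r=1}^R\lambda_r\,U_r^{\otimes(a+1)},\qquad \lambda_r>0,\quad R\ge2. \tag{2}$$

The features $U_r$ are linearly independent unit vectors. Let $U$ be the matrix with these columns, let $G=U^TU$, and let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $G$. The amplitudes $\lambda_r$ need be neither distinct nor comparable.

For odd $a$, eq. 1 is symmetric under $J\mapsto-J$, and we identify those two points. We always take $J(0)\ne0$. For even $a$ we also take $|J(0)|\le1$, because large weights with $L<0$ blow up in finite time even when $\kappa=1$.

### 2.1 Steady states and cones

We call an equilibrium of eq. 1 a *stable state* if $U^TJ\neq0$ and its Jacobian has no eigenvalue with positive real part. It is *strictly stable* if all the eigenvalues have negative real part. Our upper bounds count all stable states, including degenerate ones. Each stable state is a unit tensor eigenvector, $\mu(J)=LJ$, with $L>0$ (appendix A.1).

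Define the loadings $v$ and the scaled loadings $z$ by

$$v=U^TJ,\qquad \sigma_r=\lambda_r^{1/(a-1)},\qquad z_r=\sigma_rv_r.$$

We write $v_{-k}$ for $v$ with entry $k$ removed. Each feature has a cone

$$\mathcal C_k=\{J:\ z_k>0,\ \ z_r^{a-1}<z_k^{a-1}\ \text{ for all } r\ne k\}.$$

These cones are disjoint. When $G=I$, they are the basins in theorem 1 of [3].

### 2.2 Attractors for correlated features

When features overlap, the $U_k$ are usually not eigenvectors of $\mu$. Our main result is that the cones nevertheless classify the attractors.

**Theorem 1.** *In eq. 1, let $\mu$ be as in eq. 2, with $\kappa<a$. Then:*

1. *Every stable state lies in some cone $\mathcal C_k$, and its loadings satisfy*
$$\lambda_kv_k^{a+1}-\sum_{r\ne k}\lambda_r|v_r|^{a+1}\ \ge\ \sqrt{\frac{a-\kappa}{a-1}}\;L(J),\qquad |v_{-k}|\le\frac{a(\kappa-1)}{2(a-\kappa)}\,v_k. \tag{3}$$
2. *If $a=2$ or $a$ is odd, each cone contains at most one stable state. There are thus at most $R$ in total.*
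3. *Let $\theta_k=\min_{r\ne k}\sigma_k/\sigma_r$. If $\kappa^{a+1}<(1+\theta_k^2)^{a-1}$, then $\mathcal C_k$ contains a stable state.*
4. *For odd $a$, almost every trajectory converges to a stable state. For even $a$, so does almost every trajectory on which $L$ is ever positive. If $L$ is never positive and $|J(0)|<1$, the loadings tend to zero.*

**Remark.** By eq. 3, one feature contributes more to the output moment $\langle n^{a+1}\rangle$ than all the others combined. At $\kappa=1$, claims 1 and 3 say that the stable states are exactly the $U_k$. For $\kappa>1$, claim 3 needs some condition on the amplitudes, since a weak feature can lose its attractor to a strong neighbor (appendix A.2).

Appendix A.2 contains the proof. We rewrite the steady-state condition as a critical point equation whose Hessian has exactly one negative eigenvalue at a stable state. If $\kappa<a$, the loading vector remains a negative direction for that Hessian after any change of its signs. This forces one term to outweigh the rest. For claim 2, we apply the same principle to the difference between two stable states.

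**Corollary 1.1.** *Let $a=2$ or let $a$ be odd. If the amplitudes are equal and $\kappa<2^{(a-1)/(a+1)}$, there are exactly $R$ stable states, one in each cone.*

For an example of theorem 1, draw the features independently and uniformly from the sphere, with $R/K\to y<1$. Then $\kappa\to(1+\sqrt y)^2/(1-\sqrt y)^2$ [5]. For $a=3$, the theorem applies with high probability whenever $y<7-4\sqrt3\approx0.072$, simultaneously for all choices of amplitudes.

We next ask whether the hypotheses of claims 1 and 2 can be weakened. They cannot.

**Theorem 2.**

1. *For every $a\ge2$, every $\kappa\ge a$ and all large $R$, there is a tensor as in eq. 2, with equal amplitudes and condition number $\kappa$, that has at least $R+1$ stable states. One of them loads equally on all features and lies in no cone. If $\kappa>a$, all $R+1$ are strictly stable.*
2. *For every even $a\ge4$, every $\kappa_0>1$ and every $d\ge1$, there is a tensor as in eq. 2, with $R=2d+1$ and $\kappa<\kappa_0$, that has at least $2^d$ strictly stable states in a single cone.*

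So the threshold on $\kappa$ that guarantees at most one attractor per feature is exactly $a$ for $a=2,3,5,7,\dots$, and exactly $1$ for $a=4,6,8,\dots$.

### 2.3 Basins of attraction

Theorem 1 locates the attractors. To describe which one is reached, we use two measures of overlap:

$$\nu=\max_r\sum_{j\ne r}|G_{rj}|\frac{\sigma_r}{\sigma_j},\qquad \delta=\max_r\Big(\sum_{j\neq r}G_{rj}^2\Big)^{1/2}\le\kappa-1.$$

The first controls every initial condition away from the walls of the cones. The second does not involve the amplitudes and controls typical initial conditions.

**Theorem 3.** *In eq. 1, let $\mu$ be as in eq. 2.*

1. *Let $0<\rho<1\le N$ satisfy $2\nu N^a<\rho-\rho^a$. The region*
$$z_k>0,\qquad z_r^{a-1}\le(\rho z_k)^{a-1}\ \text{ and }\ |z_r|\le Nz_k\quad\text{for all } r\ne k \tag{4}$$
*is forward invariant. Every trajectory in it converges to an equilibrium in $\mathcal C_k$, and almost every one to a stable state.*
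2. *Let $a$ be odd and $\kappa<a$, and draw $J(0)$ uniformly from the unit sphere. There are $C,\alpha>0$, depending only on $a$, such that with probability at least $1-C\delta^{\alpha}\log R$, the cone containing $J(0)$ has a stable state and $J(t)$ converges to it.*

For orthogonal features, $\nu=0$ and the regions in eq. 4 exhaust $\mathcal C_k$. The only equilibrium in $\mathcal C_k$ is then $U_k$, so we recover the basins of [3]. Claim 2 immediately gives the sizes of the basins.

**Corollary 3.1.** *Let $a$ be odd and $\kappa<a$. Let $V_k$ be the fraction of the sphere attracted to the stable state in $\mathcal C_k$ (zero if there is none), and let $V_k^0$ be the fraction lying in $\mathcal C_k$. Then $\sum_k|V_k-V_k^0|\le2C\delta^\alpha\log R$.*

## 3 Discussion

We have shown that nonlinear Hebbian learning remains selective for single features up to condition number $a$, whatever their number or amplitudes (theorem 1). At that threshold, an equal mixture of all features can become stable (theorem 2). Raising the postsynaptic exponent therefore reduces how much upstream circuits must decorrelate the features. For odd $a$, the orthogonal selection rule also remains typically correct when $\delta$ is only polylogarithmically small in the rank (theorem 3).

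### 3.1 Limitations

We do not claim that the existence condition in theorem 1 or the bounds in theorem 3 are optimal. For correlated features, we locate the basin boundaries only approximately. Our results concern the averaged dynamics. They do not cover overcomplete features, weight-dependent rules or rules with several terms.

### 3.2 Related work and applications

The model and the cones are due to Ocker and Buice [3]. The corresponding selection rule for power iteration on odeco tensors appears in [6].

The closest non-orthogonal result that we know is by Sanjabi et al. [7]. For $a=3$, they show that every local maximum of $L$ on the sphere is near a feature if $R\max_{r\ne j}|G_{rj}|\le0.05$ and the amplitudes lie within a factor $5/4$ of each other. Their hypothesis implies $\kappa<1.11$, and within it their error bound is finer than eq. 3. Theorem 1 reaches the sharp value $\kappa=3$, removes the restriction on amplitudes, proves uniqueness, and treats other orders.

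Other work covers regimes complementary to ours. Qu et al. [8] treat fourth-order tensors of incoherent tight frames with equal amplitudes and overcompleteness up to about three. Ge and Ma [9] count the local maxima of random overcomplete tensors within a superlevel set. Sharan and Valiant [10] show that third-order power iteration selects the largest weighted initial overlap, for random features with $R=o(K)$ or for coherence $o(R^{-2})$, under conditions on the amplitude ratio. Muller, Robeva and Usevich [11] show that features which are eigenvectors become robust at high order. A Lyapunov stable fixed point of power iteration is a stable state, so theorem 1 also bounds the number of those fixed points.

Testing curvature in the span of two features, as at the start of lemma 1, is a standard idea [7, 12]. The reverse Cauchy–Schwarz inequality used there is classical. Morse index one is also a classical tool for uniqueness in Lane–Emden equations [13], of which eq. 6 is a finite-dimensional analogue.

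## A Appendix

### A.1 The learning dynamics: reductions and notation

We use three published results.

- Every trajectory of an analytic gradient flow on the sphere converges [14].
- For a smooth diffeomorphism of the sphere, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set [15].
- If $\psi$ is a $\Gamma$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}\psi\le\Gamma^2$ and $\mathbb P(\psi>\mathbb E\psi+t\Gamma)\le e^{-t^2/2}$ for $t>0$ [16].

**Dynamics on the sphere.** Let $\hat J=J/|J|$ and $d\hat t=|J|^{a-1}dt$. Eq. 1 becomes

$$\frac{d\hat J}{d\hat t}=\mu(\hat J)-L(\hat J)\hat J,\qquad \frac{d\log|J|}{d\hat t}=L(\hat J)\,(1-|J|^2). \tag{5}$$

The first equation is gradient ascent of $L/(a+1)$ on the sphere. Our initial conditions give $|J|\le\max(1,|J(0)|)$ for all time. If $\hat t$ stayed bounded, the second equation would bound $|J|$ away from zero, which would force $\hat t\to\infty$. Hence $\hat t\to\infty$, and $\hat J$ converges to a critical point $J^*$. If $L$ is ever positive, then $L(\hat J)$ stays bounded below by a positive number. In that case $|J|\to1$ and $J\to J^*$.

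We will also use the auxiliary flows

$$\frac{dY}{ds}=\mu(Y)\qquad\text{and}\qquad\frac{dY}{ds}=\mu(Y)-Y,$$

started at a positive multiple of $J(0)$. In both, $\hat Y=Y/|Y|$ obeys the first of eqs. 5 with $d\hat t=|Y|^{a-1}ds$, and $d\log|Y|\le L(\hat Y)\,d\hat t$. If $|Y|\to\infty$, then $\hat t\to\infty$ and $L$ becomes positive. In that case $J(t)$ converges to the limit of $\hat Y$.

**Stability.** An equilibrium satisfies $L(1-|J|^2)=0$. If $L=0$, then $\mu(J)=0$, and linear independence gives $U^TJ=0$. Otherwise $|J|=1$. Put

$$M=\sum_r\lambda_r(U_r^TJ)^{a-1}U_rU_r^T,$$

so that $MJ=LJ$. The Jacobian is $aM-LI-(a+1)LJJ^T$, and it has eigenvalue $-2L$ on $J$. So $J$ is a stable state exactly when $L>0$ and $aM\preceq LI$ on $J^\perp$.

**Normal form.** Let $A=\|G\|\,G^{-1}$, so that $I\preceq A\preceq\kappa I$. An equilibrium with $L>0$ lies in the span of the features. Rescale its loadings to $v=(\|G\|/L)^{1/(a-1)}U^TJ$. This gives a bijection between such equilibria and the nonzero solutions of

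$$(Av)_r=\lambda_rv_r^a,\qquad r=1,\dots,R. \tag{6}$$

These are the nonzero critical points of $\Phi(v)=\frac12v^TAv-\frac1{a+1}\sum_r\lambda_rv_r^{a+1}$. The Hessian of $\Phi$ is

$$H=A-aW,\qquad W=\operatorname{diag}(w_r),\qquad w_r=\lambda_rv_r^{a-1}.$$

For $h$ in the span of the features,

$$(U^Th)^TH(U^Th)=\frac{\|G\|}{L}\,h^T(LI-aM)h.$$

The matrix $LI-aM$ has eigenvalue $(1-a)L$ on $J$ and eigenvalue $L$ on $\ker U^T$. Thus *a nonzero solution of eq. 6 is stable exactly when $H$ has exactly one negative eigenvalue.* It is strictly stable if $H$ is also nonsingular. This equivalence does not use $|U_r|=1$, and it holds for any positive multiple $A$ of $G^{-1}$.

### A.2 Proofs

In lemma 1 and in claims 1 and 2 of theorem 1, $v$ denotes the rescaled loadings of eq. 6. The assertions of those claims are invariant under this rescaling.

**Lemma 1.** *Let $\kappa<a$, and let $v$ be a stable solution of eq. 6. There is an index $k$ with $w_k\ge1$ and $w_r\le\kappa/a$ for all $r\neq k$. Moreover, if $\zeta^TH\zeta\le0$, then either $H\zeta=0$ or*

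$$\sum_{r\ne k}|v_r(H\zeta)_r|<|v_k(H\zeta)_k|. \tag{7}$$

*Proof.* Let $Q=v^TAv=\sum_rw_rv_r^2$. Since $Q\ge|v|^2$, some $w_k$ is at least $1$. We have $H\preceq\operatorname{diag}(\kappa-aw_r)$. This diagonal matrix has at most one negative entry, since otherwise $H$ would be negative definite on a plane. Its entry $k$ is negative, so $w_r\le\kappa/a$ for $r\ne k$.

Consider the box $\mathcal P=\{p:\ p_k=v_k,\ |p_r|\le|v_r|\text{ for }r\ne k\}$. For $p\in\mathcal P$,

$$p^THp\le\sum_r(\kappa-aw_r)p_r^2\le\sum_r(\kappa-aw_r)v_r^2\le-(a-\kappa)Q<0. \tag{8}$$

Because $H$ has only one negative eigenvalue, it is positive semidefinite on the hyperplane $\{\zeta:p^TH\zeta=0\}$. Projecting any $\zeta$ onto that hyperplane along $p$ gives the reverse Cauchy–Schwarz inequality

$$(p^TH\zeta)^2\ge(p^THp)(\zeta^TH\zeta). \tag{9}$$

Now let $\zeta^TH\zeta\le0$, and suppose $p^TH\zeta=0$ for some $p\in\mathcal P$. Then $\zeta$ is a null vector of that semidefinite form. So $H\zeta$ is orthogonal to the hyperplane and to $p$, which gives $H\zeta=0$. Otherwise the linear function $p\mapsto p^TH\zeta$ has no zero on the box, which is eq. 7. ∎

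We also need some scalar inequalities. Let $B(t)=t^a-at+a-1$ and $\omega=2(a-1)/a$. For $t\ge0$, $B(t)$ is positive except at $t=1$, where it vanishes.

**Lemma 2.**

1. *There is a concave, strictly increasing function $\phi$ on $[0,\infty)$, with $\phi(0)=0$, such that $(t^a-t)^2=B(t)\,\phi(t^{a+1})$ for $t\ge0$.*
2. *We have $(t^{a-1}-1)^2\le\omega B(t)$ for $0\le t\le1$. The reverse inequality holds for $t\ge1$.*
3. *If $a$ is odd and $|t|\le1$, then $B(t)\ge B(|t|)$.*

*Proof.* Put $\vartheta=(a-2)/(a-1)$. Substituting $u^{a-1}=1-s+st^{a-1}$ in $B(t)=a\int_1^t(u^{a-1}-1)\,du$ gives

$$B(t)=\frac a{a-1}(t^{a-1}-1)^2\int_0^1\frac{s\,ds}{(1-s+st^{a-1})^{\vartheta}}.$$

The integral is at least $1/2$ for $t\le1$ and at most $1/2$ for $t\ge1$. This proves claim 2.

The same formula gives the identity in claim 1, with

$$\phi(u)=\frac{a-1}{a}\Big(\int_0^1\frac{s\,ds}{g_s(u)}\Big)^{-1},\qquad g_s(u)=\big(u^{2/(a+1)}\big)^{1-\vartheta}\big((1-s)u^{2/(a+1)}+su\big)^{\vartheta}.$$

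Each $g_s$ is a weighted geometric mean of positive, concave, strictly increasing functions of $u>0$, so it has the same properties. Weighted harmonic means preserve them as well. Also $\phi(u)\to0$ as $u\to0$.

Claim 3 follows from $B(-t)-B(t)=2(at-t^a)\ge0$ on $[0,1]$. ∎

#### Proof of theorem 1

**Claim 1.** Take $k$ from lemma 1. For even $a$, $w_k\ge1$ gives $v_k>0$. For odd $a$, we choose the sign of $v$ so that $v_k>0$. Since $w_r<w_k$ for $r\ne k$, the state lies in $\mathcal C_k$.

Put $q_r=\lambda_r|v_r|^{a+1}$. We have $(Hv)_r=-(a-1)\lambda_rv_r^a$ and $v^THv=-(a-1)Q$. Taking $\zeta=v$ in eq. 7 gives

$$\sum_{r\ne k}q_r<q_k. \tag{10}$$

Choose the vertex $p\in\mathcal P$ with $\lambda_rp_rv_r^a=-q_r$ for all $r\ne k$. Eqs. 8 and 9 give

$$(a-1)^2\Big(q_k-\sum_{r\ne k}q_r\Big)^2\ge(a-\kappa)(a-1)Q^2.$$

Together with eq. 10, this is the first inequality of eq. 3.

For the second, the rows $r\ne k$ of eq. 6 read

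$$(A-W)_{-k,-k}\,v_{-k}=-A_{-k,k}\,v_k. \tag{11}$$

The matrix on the left is at least $(1-\kappa/a)I$. The column $A_{-k,k}$ is a block of $A-\frac{\kappa+1}2I$, so its norm is at most $(\kappa-1)/2$. The inequality follows.

**Claim 2.** Suppose $v\ne v'$ are stable and both lie in $\mathcal C_k$. Primes denote quantities belonging to $v'$. Let $\xi=v'-v$. By eq. 6,

$$(H\xi)_r=\lambda_r\big((v_r')^a-v_r^a-av_r^{a-1}\xi_r\big).$$

For $a=2$ or odd $a$, the function $u\mapsto u^{a-1}$ is convex on the real line. Therefore

$$\xi^TH\xi+\xi^TH'\xi=a\sum_r\lambda_r\xi_r^2\Big[2\int_0^1(v_r+s\xi_r)^{a-1}ds-v_r^{a-1}-(v_r')^{a-1}\Big]\le0. \tag{12}$$

Let $t_r=v_r'/v_r$ and $T=t_k>0$. Sums involving $t_r$ omit the indices with $v_r=0$. Symmetry of $A$ gives $v^TAv'=(v')^TAv$, that is,

$$\sum_r\lambda_rv_r^{a+1}(t_r^a-t_r)=0. \tag{13}$$

Since $|v_r(H\xi)_r|=q_r|B(t_r)|$, lemma 1 gives

$$\xi^TH\xi\le0\quad\Longrightarrow\quad\sum_{r\ne k}q_r|B(t_r)|\le q_kB(T). \tag{14}$$

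*Step 1: $T\ne1$.* If $T=1$, then $(H\xi)_k=(H'\xi)_k=0$. By eq. 12, one of the two quadratic forms is nonpositive, say $\xi^TH\xi$. Lemma 1 forces $H\xi=0$. Then eq. 12 gives $\xi^TH'\xi\le0$, so $H'\xi=0$ too.

Subtracting, $(v_r^{a-1}-(v_r')^{a-1})\xi_r=0$ for all $r$. At an index with $\xi_r\ne0$, this requires odd $a$ and $v_r'=-v_r\ne0$. But then $(H\xi)_r=2(a-1)\lambda_rv_r^a\ne0$, a contradiction.

*Step 2: if $a=2$, or if $a$ is odd and $T<1$, then $\xi^TH\xi>0$.* Suppose not. For $a=2$, let $\mathcal I$ contain all $r\ne k$ with $v_r\ne0$. For odd $a$, keep only those with $t_r\ge-1$; the discarded indices have $t_r^a-t_r<0$. In either case, eq. 13 gives

$$q_k|T^a-T|\le\sum_{r\in\mathcal I}q_r|t_r^a-t_r|.$$

For $r\in\mathcal I$ we have $B(t_r)\ge0$ and $(t_r^a-t_r)^2\le B(t_r)\phi(|t_r|^{a+1})$. For odd $a$, this follows from claims 1 and 3 of lemma 2. For $a=2$ it is an identity, since $B(t)=(t-1)^2$ and $\phi(u)=u^{2/3}$.

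By eq. 10, the weights $q_r/q_k$ sum to less than one. Apply Jensen's inequality with the remaining weight at zero, and then eq. 10 for $v'$:

$$\sum_{r\in\mathcal I}\frac{q_r}{q_k}\phi(|t_r|^{a+1})\le\phi\Big(\sum_{r\in\mathcal I}\frac{q_r'}{q_k}\Big)<\phi\Big(\frac{q_k'}{q_k}\Big)=\phi(T^{a+1}).$$

Since $B(T)>0$, the Cauchy–Schwarz inequality and eq. 14 now give

$$q_k|T^a-T|<q_k\sqrt{B(T)\phi(T^{a+1})}=q_k|T^a-T|,$$

a contradiction.

For $a=2$, step 2 also applies with $v$ and $v'$ exchanged. Both forms in eq. 12 are then positive, which is impossible. This settles $a=2$.

*Step 3: odd $a$.* Label the states so that $T>1$. Step 2, with the states exchanged, gives $\xi^TH'\xi>0$. Hence $\xi^TH\xi<0$ by eq. 12, and eq. 14 applies.

For odd $a$ we have $W'\succeq0$, so $H'\preceq A-W'$. Also $(A-W')v'=0$. Thus

$$0<\xi^T(A-W')\xi=v^T(W-W')v=\sum_rq_r(1-t_r^{a-1}).$$

Discard the negative terms with $r\ne k$ and $|t_r|>1$. Claims 2 and 3 of lemma 2, the Cauchy–Schwarz inequality, and eqs. 10 and 14 give

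$$q_k(T^{a-1}-1)<\sum_{r\ne k,\ |t_r|\le1}q_r\sqrt{\omega B(t_r)}\le q_k\sqrt{\omega B(T)}\le q_k(T^{a-1}-1).$$

This contradiction proves claim 2.

**Claim 3.** We return to $v=U^TJ$. Let $g_-$ and $g_+$ be the extreme eigenvalues of $G$. Maximize $L$ over the unit vectors $J$ in the span of the features that satisfy $|v_{-k}|\le\theta_kv_k$. On this compact set, $g_-\le|v|^2\le g_+$.

At the point with $v_{-k}=0$, we have $L\ge\lambda_kg_-^{(a+1)/2}$. On the boundary, $|v_{-k}|=\theta_kv_k$. Since $\lambda_r\le\lambda_k\theta_k^{1-a}$ for $r\ne k$, boundary points satisfy

$$L\le\lambda_k(1+\theta_k^2)v_k^{a+1}\le\lambda_k\,g_+^{(a+1)/2}(1+\theta_k^2)^{-(a-1)/2}.$$

By hypothesis this is smaller than $\lambda_kg_-^{(a+1)/2}$. So a maximizer is interior, and hence lies in $\mathcal C_k$. It has $L>0$. Since $\mu(J)$ lies in the span of the features and $M$ vanishes on its complement, the first- and second-order conditions for a maximum say that it is a stable state.

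**Claim 4.** If $L$ is ever positive, then $J\to J^*$ with $L(J^*)>0$ (appendix A.1). If $J^*$ is not a stable state, then $aM-LI$ has a positive eigenvalue on $(J^*)^\perp$. The initial directions with such limits form a null set, by [15] applied to the time-one map of the spherical flow. For odd $a$, $L(J(0))>0$ unless $U^TJ(0)=0$.

Suppose instead that $L$ is never positive and $|J(0)|<1$. If $L(J^*)=0$, then $U^TJ^*=0$. If $L(J^*)<0$, then $|J|\to0$ by eq. 5. In both cases $U^TJ\to0$. ∎

**Remark.** A cone can be empty. Take odd $a$, $R=2$ and $1<\kappa<a$, so that $A_{12}\ne0$. By eq. 11, a stable state in $\mathcal C_1$ has $|v_2|\ge|A_{12}|v_1/\kappa$. This contradicts eq. 10 when $\lambda_1/\lambda_2$ is small enough.

#### Proof of theorem 2

**Claim 1.** Take $\lambda_r=1$ and $G=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$, with $\rho=(\kappa-1)/(R+\kappa-1)$. This matrix has condition number $\kappa$.

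The unit vector $J\propto U\mathbf 1$ has equal positive loadings, so $M$ is a positive multiple of $UU^T$. Its top eigenvector is $J$, with eigenvalue $L$, and its other eigenvalues are $L/\kappa$ or zero. So this mixture is stable for $\kappa\ge a$, and strictly stable for $\kappa>a$.

Now fix a small $\epsilon>0$, depending only on $a$ and $\kappa$. Consider the spherical cap $|J-U_k|\le\epsilon$. For large $R$, its points satisfy

$$|v_{-k}|\le\sqrt\kappa\,\epsilon+\rho\sqrt R\le2\sqrt\kappa\,\epsilon.$$

On its boundary $v_k=1-\epsilon^2/2$, so

$$L\le1-\epsilon^2/2+(2\sqrt\kappa\,\epsilon)^{a+1}<1\le L(U_k).$$

Hence $L$ has an interior maximum in the cap, with $L\ge1$. At that point, any unit $h\perp J$ has $|U_k^Th|\le\epsilon$, and so

$$h^TMh\le\epsilon^2+\kappa(2\sqrt\kappa\,\epsilon)^{a-1}<1/a.$$

The maximum is therefore strictly stable. The bounds on the loadings show that these $R$ states and the mixture are distinct, even up to sign.

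**Claim 2.** Let $V(z)=z^2/2-z^{a+1}/(a+1)$ and $m_r=\sigma_r^{-2}$. If $A$ has unit diagonal, then in scaled loadings

$$\Phi=\sum_rm_rV(z_r)+\sum_{r<j}e_{rj}z_rz_j,\qquad A_{rj}=\frac{e_{rj}}{\sqrt{m_rm_j}}. \tag{15}$$

We first build a bistable pair of features. We then attach $d$ such pairs to one further feature.

*A bistable pair.* For even $a\ge4$, the function

$$(V'')^{-2}=(1-az^{a-1})^{-2}=1+2az^{a-1}+\cdots$$

is increasing and strictly concave on a compact interval of small negative $z$. Let $\Lambda$ be its tangent line at an interior point, with slope $s>0$. Then

$$\psi=V'-\frac2s\sqrt\Lambda$$

is strictly increasing on the interval, because $\psi'=V''-\Lambda^{-1/2}$ is positive except at the point of tangency.

Replace $\Lambda$ by a secant through two nearby points, and let $s$ be its slope. Now $\psi'$ is negative between those points and positive outside them. If the points are close enough, both local extreme values of $\psi$ lie strictly between its endpoint values. So $\psi$ takes some value $h$ twice with positive derivative.

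It follows that

$$\Psi(z,y)=V(z)-hz+\frac2{s^2}\Big(\frac{y^3}3-y\Lambda(z)\Big)$$

has two nondegenerate local minima with $z<0$. Indeed, it has a nondegenerate minimum over $y>0$ at $y=\sqrt{\Lambda(z)}$, and the resulting function of $z$ has derivative $\psi-h$.

Let $z_*=a^{-1/(a-1)}<1$, so that $V''(z_*)=0>V'''(z_*)$. Put

$$\tilde z=z_*-\epsilon y,\qquad m=\frac4{s^2|V'''(z_*)|\epsilon^3},\qquad e=\frac2{s\epsilon}.$$

Expand $V(\tilde z)$ about $z_*$. For suitable $h_1,h_2$ depending on $\epsilon$, the function

$$V(z)+mV(\tilde z)+ez\tilde z+h_1z+h_2\tilde z$$

equals $\Psi(z,y)$, plus a constant, plus a polynomial in $y$ with coefficients $O(\epsilon)$. For small $\epsilon$, it too has two nondegenerate local minima, with $z<0$ and $\tilde z<z_*$. Note that $e/\sqrt m=O(\epsilon^{1/2})$.

*Attaching the pairs.* Fix such an $\epsilon$ and take

$$\Phi=m_0V(z_0)+\sum_{j=1}^d\Big[V(z_j)+mV(\tilde z_j)+ez_j\tilde z_j+z_0(h_1z_j+h_2\tilde z_j)\Big].$$

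This has the form of eq. 15. Divide the critical point equation for $z_0$ by $m_0$. At $1/m_0=0$ it reads $V'(z_0)=0$, which has the simple root $z_0=1$. Each pair can then sit at either of its two minima.

The implicit function theorem continues these $2^d$ solutions to large finite $m_0$. At each, the Hessian is positive definite on the pair coordinates and negative along $z_0$, since $V''(1)=1-a$. So it is nonsingular and has exactly one negative eigenvalue.

The off-diagonal entries of $A$ are $O(\epsilon^{1/2})$ within pairs. The others tend to zero as $m_0\to\infty$. So $A$ can be made arbitrarily close to $I$. Take $U=A^{-1/2}$, normalize its columns, and absorb their norms into the amplitudes. The tensor is unchanged, $\kappa$ is arbitrarily close to one, and each scaled loading changes by a factor arbitrarily close to one. All $2^d$ states therefore lie in the cone of feature $0$. ∎

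#### Proof of theorem 3

In this proof, dots denote derivatives with respect to the auxiliary time $s$.

**Claim 1.** Use the flow $\dot Y=\mu(Y)$. In the region of eq. 4, its scaled loadings satisfy $|\dot z_r-z_r^a|\le\nu N^az_k^a$ for every $r$. Also $\nu N^a<1/2$.

On a face $z_r=\rho z_k$,

$$\rho\dot z_k-\dot z_r\ge(\rho-\rho^a-2\nu N^a)z_k^a>0.$$

For odd $a$, the face $z_r=-\rho z_k$ is handled in the same way. For even $a$, the remaining faces are $z_r=-Nz_k$, where

$$\dot z_r+N\dot z_k\ge\big(N^a+N-(1+N)\nu N^a\big)z_k^a>0.$$

Finally, $\dot z_k\ge z_k^a/2$. So the region is invariant and $Y$ blows up inside it. By appendix A.1, $J(t)$ converges to an equilibrium with $L>0$ in the closure of the region. Its loadings are nonzero, so it lies in $\mathcal C_k$. The null set argument in claim 4 of theorem 1 did not use $\kappa<a$, and it completes the proof.

**Claim 2.** The case $\delta=0$ follows from claim 1, so let $\delta>0$. Rescale time so that $\max_r\sigma_r=1$. Since $G$ has unit diagonal, $a^{-1}I\preceq G\preceq aI$. Below, $C$ denotes constants depending only on $a$.

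Put

$$\gamma=\delta^{2\alpha},\qquad\ell^2=2a\log(4R/\gamma),\qquad S=2\log(4/\gamma).$$

We will bound the failure probability by $C\gamma\ell^2$, which is at most $C\delta^\alpha\log R$. We may assume that $\gamma$ is small and $\gamma\ell^2\le1$, since otherwise the claim is trivial. In particular, $\ell\le1/\gamma$. By choosing $\alpha$ small, we can make $\delta$ smaller than any fixed power of $\gamma$.

*Step 1: the initial condition has a clear leader.* Write $J(0)=g/|g|$, with $g$ standard Gaussian. Let $y=U^Tg\sim\mathcal N(0,G)$. Let $Z_1\ge Z_2$ be the two largest values of $\sigma_r|y_r|$, with $Z_1$ attained at index $k$.

All entries of $y$ and $G^{-1}y$ have variance at most $a$. Except with probability $\gamma$, they are all bounded by $\ell$ in absolute value. Let $\mathcal B$ be the set of $y$ that satisfy these bounds and have $0<\log(Z_1/Z_2)<4\gamma$.

For each integer $0\le j\le1/(4\gamma\ell^2)$, map $\mathcal B$ by multiplying the leading coordinate $y_k$ by $e^{4j\gamma}$. These maps are injective, do not decrease volume, and have disjoint images. Each moves $y_k$ by at most $2/\ell$, and so lowers the log density by at most $2+2a$. Summing over $j$ gives $\mathbb P(\mathcal B)\le4e^{2+2a}\gamma\ell^2$.

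Also $\mathbb P(Z_1<\gamma)\le\gamma$, because one of the $\sigma_ry_r$ is standard normal. Except with probability $C\gamma\ell^2$, we thus have

$$\gamma\le Z_1\le1/\gamma,\qquad Z_1\ge e^{4\gamma}Z_2,\qquad\sigma_k\ge Z_1/\ell\ge\gamma^2.$$

Let $\mathcal U=\{e^{j\gamma}:j\in\mathbb Z\}\cap[\gamma/2,1/\gamma]$, which has at most $\gamma^{-2}$ elements. Choose $u\in\mathcal U$ with $e^\gamma u\le Z_1<e^{2\gamma}u$. We run $\dot Y=\mu(Y)-Y$ from $Y(0)=g/u$. Up to an overall sign, its scaled loadings satisfy

$$z_k(0)\ge1+\gamma,\qquad|z_r(0)|\le1-\gamma\quad(r\ne k). \tag{16}$$

*Step 2: a clipped flow has little interference between features.* The loadings of $Y$ obey $\dot v=Gf(v)-v$, with $f_r(v)=(\sigma_rv_r)^a/\sigma_r$. Define $\bar f$ by clipping $\sigma_rv_r$ to $[-1,1]$ in this formula. It is odd and $a$-Lipschitz.

For each fixed $u\in\mathcal U$, let $\bar v$ solve

$$\dot{\bar v}=G\bar f(\bar v)-\bar v,\qquad\bar v(0)=U^Tg/u,$$

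and let $\eta=(G-I)\bar f(\bar v)$. Each $\eta_r(s)$ is an odd function of $g$, so it has mean zero. The rows of $G-I$ have norm at most $\delta$. By Grönwall's inequality, the Lipschitz constant of $\eta_r(s)$ in $g$ is at most $\delta a^{3/2}e^{a^2s}/u$. The same number bounds $\mathbb E|\eta_r(s)|$.

So $\int_0^S|\eta_r|\,ds$ has mean and Lipschitz constant at most $\delta\gamma^{-C}$. It exceeds $\delta\gamma^{-C}(1+2\ell)$ with probability at most $e^{-2\ell^2}$. A union bound shows that, except with probability $R\gamma^{-2}e^{-2\ell^2}\le\gamma$,

$$\int_0^S|\eta_r|\,ds\le\gamma/2\qquad\text{for all }r\text{ and all }u\in\mathcal U. \tag{17}$$

The rest of the proof is deterministic and uses the $u$ from step 1. The clipped flow satisfies $\frac d{ds}|\sigma_r\bar v_r|\le|\eta_r|$ almost everywhere. By eqs. 16 and 17, $|\sigma_r\bar v_r|\le1$ on $[0,S]$ for all $r\ne k$. Those coordinates are therefore never clipped.

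*Step 3: the leader wins.* Define

$$\Delta=f(v)-\bar f(\bar v),\quad D=|(v-\bar v)_{-k}|,\quad P=z_k-\frac\gamma2+\int_0^s|\eta_k|,\quad\beta=\frac DP.$$

Then $P(0)\ge1+\gamma/2$ and $\beta(0)=0$. Let $C_1=a2^{a-1}$ and $\beta_*=1/(4aC_1)$. Consider the maximal initial subinterval of $[0,S]$ on which $Y$ exists, $P>1+\gamma/4$ and $\beta<\beta_*$.

On this interval, $P\le z_k\le2P$, and $|z_r|\le1+D$ for $r\ne k$. The mean value theorem gives

$$|\Delta_{-k}|\le a(1+D)^{a-1}D\le C_1(1+\beta P^{a-1})D.$$

Also $|\Delta_k|\le(z_k^a+1)/\sigma_k\le C\gamma^{-2}P^a$.

Since $G-I$ has zero diagonal, $\dot z_k\ge z_k^a-z_k-|\eta_k|-\delta|\Delta_{-k}|$. We have $P^a-P\ge\gamma P^a/5$, and $\delta$ is much smaller than $\gamma$. Hence

$$\dot P\ge P^a-P-C\delta P^a\ge\tfrac12(P^a-P). \tag{18}$$

So $P$ increases. Moreover, $1-1/P$ starts at or above $\gamma/3$ and grows at exponential rate at least $1/2$. The interval therefore has length at most $2\log(3/\gamma)<S$.

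Almost everywhere on it, $\dot D\le a|\Delta_{-k}|+\delta|\Delta_k|$. Combining this with eq. 18 and $aC_1\beta\le1/4$,

$$\begin{aligned}\dot\beta&\le aC_1(1+\beta P^{a-1})\beta+C\delta\gamma^{-2}P^{a-1}-\tfrac12(P^{a-1}-1)\beta\\&\le C\beta+P^{a-1}\big(C\delta\gamma^{-2}-\beta/4\big).\end{aligned}$$

The last term is nonpositive whenever $\beta\ge4C\delta\gamma^{-2}$. Thus $\beta\le4C\delta\gamma^{-2}e^{CS}$, which is less than $\beta_*/2$ by our choice of $\alpha$.

Neither defining inequality can fail at the end of the interval, so $Y$ must blow up there. Its component orthogonal to the features decays, so $|v|\to\infty$. Since $\bar v$ stays bounded and $D\le P$, we get $P\to\infty$. It follows that $\limsup|z_r|/z_k\le\beta_*<1$ for all $r\ne k$.

By appendix A.1, $J(t)$ converges to an equilibrium in $\mathcal C_k$, the cone containing $J(0)$. By claims 2 and 4 of theorem 1, outside a null set this limit is the unique stable state of that cone. ∎
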